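\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal H}
\newcommand{\mB}{\mathcal B}
\newcommand{\mE}{\mathcal E}
\newcommand{\mL}{\mathcal L}
\newcommand{\rd}{\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Unseen atoms and a Gaussian envelope: A short proof of minimax
rates for generative modeling over function spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models for functions are often built by fitting a distribution
in a finite-dimensional latent space. Wang, Dou, Shan, Liu and Lu showed
that this approach is nearly minimax optimal in Wasserstein distance over
the unit ball of a reproducing kernel Hilbert space. Their argument relies
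on a Euclidean estimation oracle and a Euclidean minimax theorem, while
other known routes rely on metric entropy and hypothesis testing. Here we
prove the upper and lower bounds without any of these tools. The upper
bound is one Gaussian integral followed by the Cauchy--Schwarz inequality.
The lower bound is one union bound over the atoms that the sample has
missed. The same two estimates remove the $\log\log n$ gap under polynomial
eigenvalue decay and give the sharp constant in the exponent under
exponential decay.
\end{abstract}

\section*{Introduction}

Many scientific data sets consist of functions, and a generative model for
such data must estimate a distribution on an infinite-dimensional space.
The FunDiff framework of Wang et al.~\cite{fundiff} encodes each function
as a vector, estimates the law of the vectors, and decodes. Its main
theoretical result concerns $n$ samples from a law on the unit ball of a
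reproducing kernel Hilbert space (RKHS) with eigenvalues $\mu_i$. The
Wasserstein error is at most a constant times
\begin{equation}\label{eq:source}
\begin{cases}
(\log\log n/\log n)^{\beta}, & \mu_i\asymp i^{-2\beta},\\
e^{-\Lambda_n}, & \mu_i\asymp e^{-C_1i^\gamma},
\end{cases}
\qquad
\Lambda_n:=(C_1/2)^{\frac1{1+\gamma}}(\log n)^{\frac{\gamma}{1+\gamma}},
\end{equation}
and in the first case no estimator improves on the order $(\log n)^{-\beta}$.

Both halves of that proof are reductions to the rate $n^{-1/D}$ in $\R^D$.
The upper bound assumes an oracle attaining this rate, and the lower bound
quotes its optimality. Since $D$ grows with $n$, both inputs are needed with
constants independent of the dimension. Most of the work therefore lies in
these inputs, which raises a question:
\begin{center}
\textit{Can the rates in function space be proved directly, without first
solving the Euclidean problem?}
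\end{center}

Earlier work on empirical measures offers another route. Lei~\cite{lei}
obtained the rate $(\log n)^{-\beta}$ on Hilbert ellipsoids, and the sharp
rate for $\gamma=1$, from nested partitions and entropy estimates. Those
lower bounds concern the empirical measure. Singh and
P\'oczos~\cite{singh} proved a lower bound for all estimators by reducing,
through a packing, to a minimax theorem for multinomial distributions. For
logarithmic rates a single partition can replace the nested ones, as in
the quantization argument of Boissard~\cite{boissard}. Even with this
saving, a complete proof needs a covering estimate, a packing estimate, and
upper and lower bounds for multinomial estimation.

We replace these ingredients by two short lemmas. The first analyzes an
explicit latent estimator by dominating all of its Gaussian kernels with a
single Gaussian function. The second places mass on $2n$ random points, at
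least half of which are never observed. It needs no packing, no divergence
between hypotheses, and no inequality of Fano, Assouad or Le Cam. Both
lemmas have explicit constants in every dimension, and no cited result is
used in any proof.

\section*{Results}

We first fix the estimation problem, then state the two lemmas and the
rates that follow from them. Notation is collected in
Appendix~\ref{app:notation}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection*{Generative models over an RKHS ball}

Let $\mH$ have eigenvalues $\mu_1\geqslant\mu_2\geqslant\cdots>0$ and
$L^2$-orthonormal eigenfunctions $\psi_i$, and put $\sigma_i=\sqrt{\mu_i}$.
For $f=\sum_i x_i\psi_i$,
\[
\|f\|_2^2=\sum_i x_i^2,\qquad \|f\|_\mH^2=\sum_i x_i^2/\sigma_i^2 .
\]
Thus $\mB=\{f:\|f\|_\mH\leqslant1\}$ is an ellipsoid with semi-axes
$\sigma_i$. The data $X_1,\dots,X_n$ are i.i.d.\ from an unknown law $P$ on
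$\mB$. As in Ref.~\cite{fundiff}, the loss and the minimax risk are
\[
W_1(P,\widehat P)=\sup_{\mathrm{Lip}(\mL)\leqslant1}
\left[\int\mL\,\rd P-\int\mL\,\rd\widehat P\right],
\qquad
\mathcal R_n=\inf_{\widehat P}\ \sup_{P:\,\mathrm{supp}(P)\subseteq\mB}
\E\,W_1(P,\widehat P),
\]
where Lipschitz constants refer to $\|\cdot\|_2$.

We identify $\R^D$ with the span of $\psi_1,\dots,\psi_D$. The encoder
$\mE$ is the orthogonal projection onto this span, and the decoder is the
inclusion. This is the function autoencoder of Ref.~\cite{fundiff}, written
in the coordinates $x_i$ instead of $\theta_i=x_i/\sigma_i$. Our estimator
adds Gaussian noise to a randomly chosen encoded sample:
\begin{equation}\label{eq:estimator}
\widehat P_D=\frac1n\sum_{k=1}^n
\mathcal N\!\left(\mE(X_k),\frac{\sigma_D^2}{D}I_D\right).
\end{equation}
It is the output law of an exactly trained latent flow-matching model (see
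Methods).

\subsection*{Density estimation loss and a volume ratio}

Both bounds are governed by the volume of $\mB\cap\R^D$ divided by that of
its inscribed ball,
\[
V_D:=\prod_{i=1}^D\frac{\sigma_i}{\sigma_D}\geqslant1 .
\]

\begin{lemma}[Gaussian envelope]\label{lem:upper}
For all $n,D\geqslant1$ and every law $P$ on $\mB$,
\[
\E\,W_1(P,\widehat P_D)\leqslant 2\sigma_D+2\sigma_1\sqrt{3^DV_D/n}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{lemma}[Unseen atoms]\label{lem:lower}
If $2^DV_D\geqslant4n$, then $\mathcal R_n\geqslant\sigma_D/8$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

From now on, $\widehat P_\star$ denotes the estimator \eqref{eq:estimator}
at a dimension $D$ that minimizes the bound in Lemma~\ref{lem:upper}. This
dimension does not depend on $P$. We consider the two decay conditions of
Ref.~\cite{fundiff}, with constants $0<c\leqslant C$.

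\begin{assumption}[Polynomial decay]\label{as:poly}
For some $\beta>0$ and all $i\geqslant1$,
$c\,i^{-2\beta}\leqslant\mu_i\leqslant C\,i^{-2\beta}$.
\end{assumption}

\begin{assumption}[Exponential decay]\label{as:exp}
For some $C_1,\gamma>0$ and all $i\geqslant1$,
$c\,e^{-C_1i^\gamma}\leqslant\mu_i\leqslant C\,e^{-C_1i^\gamma}$.
\end{assumption}

\begin{theorem}[Upper bounds over an RKHS ball]\label{thm:upper}
The following bounds hold uniformly over laws $P$ on $\mB$. Under
Assumption~\ref{as:poly},
\[
\E\,W_1(P,\widehat P_\star)\lesssim(\log n)^{-\beta}.
\]
Under Assumption~\ref{as:exp},
\[
\E\,W_1(P,\widehat P_\star)\leqslant e^{-(\kappa-o(1))\Lambda_n},
\qquad \kappa:=(1+1/\gamma)^{\frac{\gamma}{1+\gamma}}>1 .
\]
In particular, both rates in \eqref{eq:source} are attained with no oracle
assumption.
\end{theorem}

\begin{theorem}[Minimax lower bounds over an RKHS ball]\label{thm:lower}
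Under Assumption~\ref{as:poly}, for every $n\geqslant2$,
\[
\mathcal R_n\geqslant\frac{\sqrt c}{8\cdot6^\beta}\,(\log n)^{-\beta}.
\]
Under Assumption~\ref{as:exp},
$\mathcal R_n\geqslant e^{-(\kappa+o(1))\Lambda_n}$.
\end{theorem}
\begin{proof}
Both theorems follow by choosing $D$ in the lemmas; see
Appendix~\ref{app:rates}.
\end{proof}

Ref.~\cite{fundiff} states \eqref{eq:source} for an arbitrary latent oracle
with error $O(n^{-1/D})$. That conditional form is a triangle inequality,
which we do not claim to shorten. It is included in
Appendix~\ref{app:oracle} so that the original statement is covered in
full.

\paragraph{Related work.}
Gaussian smoothing as a way to bound Wasserstein errors goes back at least
to Horowitz and Karandikar~\cite{hk}. The closest argument to
Lemma~\ref{lem:upper} is Proposition~1 of Goldfeld et al.~\cite{goldfeld},
which also combines a weighted $L^1$ distance, a pointwise variance and
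Cauchy--Schwarz. Their comparison function is isotropic, and under
polynomial decay it costs a factor exponential in $D\log D$. Ours has the
shape of $\mB$ and costs only $e^{O(D)}$, which is why no $\log\log n$
appears.

Lemma~\ref{lem:lower} combines two classical ideas. The use of $2n$ points,
half of them unobserved, comes from the no-free-lunch theorem of learning
theory \cite[Theorem~5.1]{ssbd}. The observation that $n$ small balls carry
little mass is Dudley's~\cite{dudley}; see \cite[Theorem~2.14]{cnr} for a
version with a Lipschitz test function. There the balls surround the atoms
of the estimator, so the argument applies only to estimators with few
atoms. We center them at the unseen atoms of the target, and the argument
then applies to every estimator.

\section*{Discussion}

Minimax optimality over an RKHS ball comes down to comparing $V_D$ with
$n$. Under both decay conditions, factors such as $2^D$ and $3^D$ do not
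affect the stated rates. This tolerance is what makes the sharp Euclidean
theory unnecessary.

Our contribution is the proof. The polynomial rate without $\log\log n$
already follows from Refs.~\cite{lei,singh} and classical entropy
estimates. For $\gamma=1$, Lei's bound for the empirical measure is finer
than ours, since it has no $o(1)$ in the exponent. We do not treat the
separate Barron-space example of Ref.~\cite{fundiff}. Like the theory in
that paper, ours leaves out the approximation and optimization errors of
trained networks.

\section*{Methods}

This section explains how \eqref{eq:estimator} arises as a generative
model. The proofs do not depend on it.

\paragraph{Training.}
Put $h=\sigma_D/\sqrt D$. Given the data, draw $x$ uniformly from
$\mE(X_1),\dots,\mE(X_n)$ and, independently, $z_0\sim\mathcal N(0,I_D)$.
Set $z_1=x+hz_0$ and $z_t=(1-t)z_0+tz_1$. The flow-matching loss of Lipman
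et al.~\cite{lipman},
\[
\int_0^1\E\,\|v(z_t,t)-(z_1-z_0)\|_2^2\,\rd t,
\]
is minimized by $v(z,t)=\E[z_1-z_0\mid z_t=z]$.

\paragraph{Inference.}
The solution of $\dot z=v(z,t)$ started from $\mathcal N(0,I_D)$ has the law
of $z_t$ at time $t$. At $t=1$ this law is $\widehat P_D$. For this
identification of empirical flow matching with a kernel estimator, see
Kunkel and Trabs \cite[Section~2]{kunkel}. If outputs must lie in $\mB$, one
can project them onto this closed convex set. The projection is
$1$-Lipschitz and fixes $P$, so it does not increase the loss.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Notations}\label{app:notation}

Logarithms are natural unless a base is shown. Constants implicit in
$\lesssim$ and $O(\cdot)$ depend only on the constants in the assumptions.
An estimator may be randomized and may output any Borel law on $L^2$; its
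loss is infinite if that law has no first moment. The definition of $W_1$
immediately gives the triangle inequality and
$W_1(\mathrm{law}(U),\mathrm{law}(U'))\leqslant\E\|U-U'\|_2$. Since the
$\sigma_i$ are nonincreasing, for $f\in\mB$ and $u\in\R^D$ we have
\begin{equation}\label{eq:basic}
\|\mE(f)\|_2\leqslant\sigma_1,\qquad
\|f-\mE(f)\|_2\leqslant\sigma_{D+1},\qquad
\|u\|_\mH\leqslant\|u\|_2/\sigma_D .
\end{equation}

\section{Theoretical proofs}\label{app:proofs}

\subsection{Upper bound: Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Let $\xi\sim\mathcal N(0,\sigma_D^2I_D/D)$ have density $\varphi$, and let
$X\sim P$ be independent of $\xi$. Let $P_D$ be the law of $Y=\mE(X)+\xi$
and $p$ its density. Since $\E\|\xi\|_2^2=\sigma_D^2$, \eqref{eq:basic}
gives
\[
W_1(P,P_D)\leqslant2\sigma_D,\qquad \E\|Y\|_2^2\leqslant2\sigma_1^2 .
\]
It remains to bound $\E\,W_1(P_D,\widehat P_D)$.

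\paragraph{Step 1: One envelope for all kernels.}
For $x\in\mB\cap\R^D$ and $y\in\R^D$, \eqref{eq:basic} gives
$\|y\|_\mH^2\leqslant2+2\|y-x\|_2^2/\sigma_D^2$. Hence
\[
\varphi(y-x)=\varphi(0)\,e^{-D\|y-x\|_2^2/(2\sigma_D^2)}
\leqslant\varphi(0)\,e^{D/2-D\|y\|_\mH^2/4}=:g(y),
\]
and
\[
\int g=\left(\frac{eD}{2\pi\sigma_D^2}\right)^{D/2}
\prod_{i=1}^D\left(\frac{4\pi\sigma_i^2}{D}\right)^{1/2}
=(2e)^{D/2}V_D\leqslant3^DV_D .
\]

\paragraph{Step 2: Cauchy--Schwarz.}
The density of $\widehat P_D$ is
$\widehat p(y)=\frac1n\sum_k\varphi(y-\mE(X_k))$. It is an average of $n$
independent variables with values in $[0,g(y)]$ and mean $p(y)$, so its
variance is at most $p(y)g(y)/n$. In the definition of $W_1$ we may take
$\mL(0)=0$, so that $|\mL(y)|\leqslant\|y\|_2$. Therefore
\begin{align*}
\E\,W_1(P_D,\widehat P_D)
&\leqslant\int\|y\|_2\,\E|\widehat p(y)-p(y)|\,\rd y
\leqslant\int\|y\|_2\sqrt{\frac{p(y)g(y)}{n}}\,\rd y\\
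&\leqslant\left(\frac{\E\|Y\|_2^2}{n}\int g\right)^{1/2}
\leqslant2\sigma_1\sqrt{3^DV_D/n}.
\end{align*}
The triangle inequality completes the proof. \qed

\subsection{Lower bound: Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Let $Q$ be the uniform law on $\mB\cap\R^D$ and put $r=\sigma_D/2$. An
$L^2$ ball of radius $r$ meets $\R^D$ inside a Euclidean ball of radius $r$.
Its $Q$-mass is therefore at most
\begin{equation}\label{eq:ball}
\frac{r^D}{\sigma_1\cdots\sigma_D}=\frac1{2^DV_D}\leqslant\frac1{4n}.
\end{equation}

\paragraph{Step 1: Half of the target is unseen.}
Draw $Z_1,\dots,Z_{2n}$ i.i.d.\ from $Q$, and take the target
$P_Z=\frac1{2n}\sum_j\delta_{Z_j}$. Generate the data as $X_k=Z_{J_k}$,
where $J_1,\dots,J_n$ are i.i.d.\ uniform on $\{1,\dots,2n\}$ and
independent of $Z$. Given $Z$, the data are i.i.d.\ from $P_Z$. Let $S$
consist of the $n$ smallest indices that do not occur among the $J_k$, and
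define
\[
\mL(f)=\max_{j\in S}\,\bigl(r-\|f-Z_j\|_2\bigr)_+ .
\]
This functional is $1$-Lipschitz, takes values in $[0,r]$, and equals $r$ at
$Z_j$ for each $j\in S$. Thus $\int\mL\,\rd P_Z\geqslant r/2$.

\paragraph{Step 2: No estimator finds the unseen half.}
Let $\widehat P$ be any estimator. Condition on the indices $J_k$, the atoms
$(Z_j)_{j\notin S}$ and the internal randomness of the estimator. This fixes
$\widehat P$, while the $n$ atoms $(Z_j)_{j\in S}$ remain i.i.d.\ from $Q$.
By \eqref{eq:ball} and a union bound, each fixed $f$ has $\mL(f)>0$ with
conditional probability at most $1/4$. Integrating in $f$ gives
$\E\int\mL\,\rd\widehat P\leqslant r/4$. The worst-case risk is at least the
risk averaged over $Z$, so
\[
\sup_P\E\,W_1(P,\widehat P)\geqslant\E\,W_1(P_Z,\widehat P)
\geqslant\frac r2-\frac r4=\frac{\sigma_D}{8}.
\]
This holds for every estimator, as required. \qed

\subsection{Choice of dimension: Proof of Theorems~\ref{thm:upper}
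and~\ref{thm:lower}}\label{app:rates}

\paragraph{Polynomial decay.}
Let $n\geqslant2$. For the lower bound, take
$D=\lceil\log_2(4n)\rceil\leqslant6\log n$. Since $V_D\geqslant1$,
Lemma~\ref{lem:lower} applies and gives
$\mathcal R_n\geqslant\sqrt c\,(6\log n)^{-\beta}/8$.

For the upper bound, the inequality $D^D/D!\leqslant e^D$ gives
\[
3^DV_D\leqslant3^D(C/c)^{D/2}(D^D/D!)^\beta\leqslant A^D,
\qquad A:=3e^\beta\sqrt{C/c}.
\]
Take $D=\lceil\log n/(2\log A)\rceil$, so that $A^D\leqslant A\sqrt n$. The
bound in Lemma~\ref{lem:upper} is then at most
\[
2\sqrt C\left(\frac{2\log A}{\log n}\right)^{\beta}+2\sqrt{CA}\;n^{-1/4}
\lesssim(\log n)^{-\beta}.
\]

\paragraph{Exponential decay.}
Put $a=C_1/2$, so that $\log\sigma_i=-ai^\gamma+O(1)$. As $D\to\infty$,
\[
\log V_D=a\sum_{i=1}^D(D^\gamma-i^\gamma)+O(D)
=\left(\frac{a\gamma}{1+\gamma}+o(1)\right)D^{1+\gamma}.
\]
Fix $t>0$ and take
$D=\bigl\lceil t\,\bigl((1+1/\gamma)\,a^{-1}\log n\bigr)^{1/(1+\gamma)}\bigr\rceil$.
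Since $D=o(\log n)$, both $2^DV_D$ and $3^DV_D$ equal
$n^{t^{1+\gamma}+o(1)}$, while
\[
\sigma_D=e^{-(t^\gamma\kappa+o(1))\Lambda_n}=n^{-o(1)}.
\]
If $t<1$, the second term in Lemma~\ref{lem:upper} is polynomially small in
$n$, so the whole bound is at most $3\sigma_D$ for large $n$. If $t>1$,
Lemma~\ref{lem:lower} gives $\mathcal R_n\geqslant\sigma_D/8$ for large $n$.
Letting $t\to1$ from each side proves both claims. \qed

\subsection{The version with an arbitrary oracle}\label{app:oracle}

This subsection repeats the argument of Ref.~\cite{fundiff} with $D$ rounded
to an integer, and is not used above. The codes
$\theta=(x_i/\sigma_i)_{i\leqslant D}$ lie in the Euclidean unit ball.
Suppose that for $D\geqslant3$ an oracle estimates their law with expected
$W_1$ error at most $Mn^{-1/D}$, where $M$ is a constant. The decoder
$\theta\mapsto\sum_{i\leqslant D}\sigma_i\theta_i\psi_i$ is
$\sigma_1$-Lipschitz. By \eqref{eq:basic} and the triangle inequality, the
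decoded estimate $\widehat P$ satisfies
\[
\E\,W_1(P,\widehat P)\leqslant\sigma_{D+1}+M\sigma_1n^{-1/D}.
\]
Take $D=\lfloor s\rfloor$, so that $D\leqslant s<D+1$. Under
Assumption~\ref{as:poly}, choose $s=\log n/(\beta\log\log n)$. Then
$\sigma_{D+1}\leqslant\sqrt C\,s^{-\beta}$ and
$n^{-1/D}\leqslant(\log n)^{-\beta}$. Under Assumption~\ref{as:exp}, choose
$s=(2\log n/C_1)^{1/(1+\gamma)}$. Then
$\sigma_{D+1}\leqslant\sqrt C\,e^{-\Lambda_n}$ and
$n^{-1/D}\leqslant e^{-\Lambda_n}$. In both cases $D\geqslant3$ for large
$n$, and \eqref{eq:source} follows. \qed

\end{document}
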